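# A Sharp Square-Root Law for Federated Sparse Orthogonal Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether clients that can share a factor in pairs can all share one in federated sparse orthogonal nonnegative matrix factorization (ONMF). We prove that they can, at the price of a square root. If pairs of clients have average optimal relative error $\varepsilon$, then the whole federation has relative error $O(\sqrt\varepsilon)$. The constant is independent of the number of clients, the dimensions, the rank and the regularization parameter. The bound has one additive term, which is necessary in general and vanishes when the data are padded with zero rows. A randomized polynomial-time algorithm attains the bound with a single exchange between the server and the clients. Its main tool is a new dimension-free random partition of weighted metric spaces. The exponent $1/2$ is optimal in two senses: the inequality fails for every larger exponent, and attaining a larger exponent in terms of the global optimum is NP-hard.

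## 1 Introduction

ONMF approximates a nonnegative matrix $X$ by a product $UV$ of nonnegative matrices with $U^\top U=I$. The columns of $U$ then have disjoint supports, so the factorization clusters the rows of $X$ [2, 3].

### 1.1 Federated Setting

Zhu, Xiu, Xiong and Liu [1] introduced a model in which client $p=1,\dots,m$ holds $X_p\in\mathbb R_+^{d_p\times n}$ and all clients share $V\in\mathbb R_+^{r\times n}$:

$$
\min_{\{U_p\},V}\ F(\{U_p\},V)=\frac1m\sum_{p=1}^m\|X_p-U_pV\|_F^2+\mu\|V\|_{2,1}\quad\text{s.t.}\quad U_p\ge0,\ U_p^\top U_p=I,\ V\ge0. \tag{1}
$$

We assume $m\ge2$, $d_p\ge r$ and $\mu\ge0$. Since every $U_p$ has unit columns, a good fit requires each cluster to have nearly the same norm at every client. A row cannot be divided among clusters to arrange this. Clients may therefore conflict even when their data are geometrically very close.

Let $F_S^\star$ be the optimal value of (1) for the clients in $S$ alone, with the loss averaged over $S$. Let $F^\star$ be the optimal value for all clients, and put

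$$
F_{\rm pair}=\binom m2^{-1}\sum_{p<q}F^\star_{\{p,q\}},\qquad F_0=\frac1m\sum_p\|X_p\|_F^2,\qquad \theta=\frac1m\sum_p\theta(X_p),
$$

where $\theta(X)$ is the sum of the $r$ smallest squared row norms of $X$. The *relative error* of a feasible point is $F/F_0$. Restricting a minimizer to pairs, and testing $V=0$, gives $F_{\rm pair}\le F^\star\le F_0$.

We always have $\theta\le rF_0/\min_pd_p$. Appending $r$ zero rows to each $X_p$, which lets a client leave components unused, makes $\theta=0$.

### 1.2 Overview of Related Works

The analysis in [1], like that of earlier federated factorization methods [4], bounds stationarity residuals and does not compare the output with the global optimum. Global guarantees are known for one client and $\mu=0$. Asteris et al. [5] obtain small additive error in time exponential in $r^2$. Charikar and Hu [6], whose work is the closest to ours, obtain a constant factor in polynomial time. For one client the cluster norms are free, so the conflict described above does not occur.

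When mass may be divided, fitting one object to many is a barycenter problem, for instance in the Hellinger–Kantorovich distance [7, 8]. The triangle inequality then converts pairwise bounds into global ones with only a constant loss. Constant-factor algorithms and approximation schemes are known for Wasserstein barycenters [9, 10]. For convex sets, Adiprasito et al. [11] prove dimension-free local-to-global theorems of Helly type. Neither theory covers (1), whose feasible set is nonconvex and whose loss is not a squared metric.

This leaves a basic question about heterogeneity. If every two clients admit a good common factorization, do all clients admit one, and can it be found efficiently?

### 1.3 Our Contributions

(i) **(Pairwise-to-global bound)** With an absolute constant $C$, we prove in Theorem 2 that
$$F_{\rm pair}\le F^\star\le C\big(\sqrt{F_0F_{\rm pair}}+\theta\big).$$

(ii) **(Polynomial-time algorithm)** The upper bound is attained in expectation, up to any prescribed tolerance, by a federated algorithm (Theorem 1). To our knowledge, this is the first global guarantee for (1) in time polynomial in all of $m,n,r$ and $d_p$.

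(iii) **(Optimality of the exponent)** The exponent $1/2$ cannot be raised, even if pairs are replaced by subsets of any fixed size. A linear bound already fails for three clients (Theorem 3). It is NP-hard to guarantee relative error $O((F^\star/F_0)^\omega)$ for any $\omega>1/2$ (Theorem 4). Moreover, the constant-factor guarantee of [6] cannot be extended even to two clients unless P = NP.

### 1.4 Organization

Section 2 sets up a convex relaxation of the local loss. Section 3 describes and analyzes the algorithm. Section 4 gives the lower bounds, and Section 5 lists what remains open. The technical lemmas are proved in the appendices.

## 2 Notations and Preliminaries

### 2.1 Notations

The Euclidean norm of a vector is $\|\cdot\|$. The Frobenius and spectral norms of a matrix are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $\sigma_2$ is its second singular value. The norm $\|V\|_{2,1}$ is the sum of the row norms. The *mass* of a row is its squared norm, and its *direction* is the normalized row. A zero row is given an arbitrary nonnegative unit direction. For weights $M_j$ we write $M(A)=\sum_{j\in A}M_j$.

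### 2.2 Preliminaries

The term $\theta$ cannot be omitted from our bound.

**Example 1.** Let $\mu=0$, $n=1$ and $r=2$. Give three clients rows of masses $(1,2,9)$, $(1,4,7)$ and $(2,4,6)$. An exact factorization splits each triple into two nonempty parts whose masses are those of the rows of $V$. The smaller part can have mass in $\{1,2,3\}$, $\{1,4,5\}$ and $\{2,4,6\}$, respectively. These sets meet pairwise but have no common element. Hence $F_{\rm pair}=0<F^\star$.

For nonnegative matrices $X,V$ with $n$ columns, define

$$
\Delta(X,V)=\min\big\{\|X\|_F^2+\|V\|_F^2-2\langle X,KV\rangle:\ K\ge0,\ \|K\|_2\le1\big\}. \tag{2}
$$

This is a semidefinite program. It is symmetric in $X$ and $V$, and $0\le\Delta(X,V)\le\|X-UV\|_F^2$ whenever $U\ge0$ and $U^\top U=I$. It is a matrix form of the squared Hellinger–Kantorovich distance (compare [12, Remark 2.7] with [13]). We do not use that identification, and prove the triangle inequality by the standard dilation of contractions.

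**Lemma 1.** *For nonnegative $X,V,Z$, we have $\sqrt{\Delta(X,Z)}\le\sqrt{\Delta(X,V)}+\sqrt{\Delta(V,Z)}$.*

*Proof.* Let $K_1$ and $K_2$ attain $\Delta(X,V)$ and $\Delta(V,Z)$. Put

$$
X'=\begin{bmatrix}K_1^\top X\\(I-K_1K_1^\top)^{1/2}X\\0\end{bmatrix},\quad V'=\begin{bmatrix}V\\0\\0\end{bmatrix},\quad Z'=\begin{bmatrix}K_2Z\\0\\(I-K_2^\top K_2)^{1/2}Z\end{bmatrix}.
$$

These matrices have the same Frobenius norms as $X,V,Z$. Thus $\|X'-V'\|_F^2=\Delta(X,V)$ and $\|V'-Z'\|_F^2=\Delta(V,Z)$. Since $K_1K_2$ is a nonnegative contraction, $\|X'-Z'\|_F^2\ge\Delta(X,Z)$. The triangle inequality for $\|\cdot\|_F$ finishes the proof. ∎

We use one algorithm from the literature. By [6, Theorem 3], combined with any constant-factor weighted $k$-means algorithm, one can find in polynomial time nonnegative $W,A$ of inner dimension $r$ with the following properties. The columns of $W$ are mutually orthogonal, and $\|X-WA\|_F^2$ is within an absolute factor $c_0$ of the minimum over all such pairs.

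Apply this to $X_p$. Let $K$ be $W$ with its nonzero columns normalized, and put $V^0=K^\top X_p$. Since $\Delta(X_p,V^0)\le\|X_p-KK^\top X_p\|_F^2\le\|X_p-WA\|_F^2$, we obtain

$$
\Delta(X_p,V^0)\le c_0F^\star_{\{p\}},\qquad \|V^0\|_F\le\|X_p\|_F. \tag{3}
$$

## 3 A Federated Coarsening Algorithm

We start from the factor $V^0$ of one random client, as in hub heuristics for multidimensional assignment [14]. Other clients could fit $V^0$ well if they were allowed to divide their rows. We merge rows of $V^0$ at a scale $D\in(0,1]$ so that division becomes unnecessary. Merging costs about $D^2$, and rounding then costs about $\varepsilon/D^2$.

### 3.1 Coarsening of the shared matrix

Write the nonzero rows of $V^0$ as $s_jz_j$, $j\in J$, with $\|z_j\|=1$ and masses $M_j=s_j^2$. Put

$$\rho(j,k)=\|z_j-z_k\|/D,\qquad B(k,t)=\{j\in J:\rho(j,k)\le t\}.$$

We partition $J$ in three stages.

**Contraction.** Call $B(k,t)$, with $0<t\le1$, *dense* if $M(B(k,t))\ge32\,t\,M(B(k,1))$. In the complete graph on $J$, contract the edge $\{j,k\}$ to length zero if one endpoint lies in a dense ball centered at the other. Give every other edge $\{j,k\}$ the length $\rho(j,k)$. Let $\rho'$ be the resulting shortest-path distance.

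**Cells.** Draw independent pairs $(c,R)$, where $c\in J$ has probability $M_c/M(J)$ and $R$ is uniform on $[0,2]$. Assign each $j$ to the first pair with $\rho'(c,j)\le R$. The nonempty classes are the *cells*. Conditioning each draw on capturing a new point gives the same distribution in at most $r$ draws.

**Groups.** Fix a point $o_Q$ in each cell $Q$. Let $N(Q)$ be the union of the cells $Q'$ with $\rho(o_Q,o_{Q'})\le24$. While some cell is ungrouped, select an ungrouped $Q$ with the largest $M(N(Q))$. Let $A$ be the union of the ungrouped cells $Q'$ with $\rho(o_Q,o_{Q'})\le48$.

- If $M(A)\ge M(N(Q))/5$, make $A$ a new group with center $o_Q$.
- Otherwise, among the grouped points of $N(Q)$, take one that is closest to its own center, and add $A$ to its group.

Let $G_j$ be the group of $j$, and let $c(G)$ be the center of $G$. The matrix $V^D$ has one row $\sqrt{M(G)}\,z_{c(G)}$ for each group, followed by zero rows up to a total of $r$.

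### 3.2 Update of the local matrix

Consider a client with data $X$, whose rows are $a_iy_i$ with $\|y_i\|=1$. Let $L$ index its $r$ lightest rows. The client finds an optimal $K$ for $\Delta(X,V^0)$ and forms

$$\gamma^0_{ij}=a_iK_{ij}s_j,\qquad j\in J.$$

It obtains $\gamma$ by setting to zero every entry for which

$$
\|y_i-z_j\|>D/2,\qquad\text{or}\qquad\sum_{i'}\gamma^0_{i'j}>4M_j,\qquad\text{or}\qquad i\in L. \tag{4}
$$

Let $\alpha_i$ and $\beta_j$ be the row and column sums of $\gamma$.

Each row with $\alpha_i>0$ independently draws $j$ with probability $\gamma_{ij}/\alpha_i$ and joins $G_j$. Let $Y_G$ be the sum of $\alpha_i$ over the rows that join $G$, and set $U_{iG}=\sqrt{\alpha_i/Y_G}$ for these rows. Every column of $U$ that is still empty receives a single $1$, in distinct rows of $L$. All other entries are zero. Then $U\ge0$ and $U^\top U=I$.

### 3.3 Update of the shared matrix

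For fixed feasible $\{U_q\}$, put $\overline V=\frac1m\sum_qU_q^\top X_q\ge0$. Then

$$F=F_0-\|\overline V\|_F^2+\|V-\overline V\|_F^2+\mu\|V\|_{2,1}.$$

The exact minimizer over $V$ has rows

$$
V_{j\cdot}=\Big[1-\frac{\mu}{2\|\overline V_{j\cdot}\|}\Big]_+\overline V_{j\cdot}, \tag{5}
$$

with zero rows left at zero. The minimum equals $F_0-\|V\|_F^2$.

**Algorithm 1.** *Input:* the data, $r$, $\mu$ and a tolerance $\eta\in(0,1)$.

1. A uniformly random client $p$ computes $V^0$ as in (3) and sends it to the server.
2. For each $D=2^{-l}$ with $0\le l\le\lceil\log_4(1/\eta)\rceil$, the server draws the groups of Section 3.1. It broadcasts them together with $V^0$.
3. For each $D$, each client $q$ computes $U_q$ by Section 3.2 and uploads $U_q^\top X_q$.
4. The server applies (5) for each $D$. The output is the solution $(\{U_q\},V)$ with the largest $\|V\|_F$.

### 3.4 Approximation Analysis

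The first lemma is the core of the argument. Its proof uses only the triangle inequality for $\rho$, so it applies to every finite weighted metric space.

**Lemma 2.** *The groups have the following properties.*

*(a) Always, $\sum_jM_j\,\rho(j,c(G_j))^2\le180^2M(J)$.*

*(b) Always, $M(G_j)\ge M(B(j,6))/5$ for every $j\in J$.*

*(c) For every $k\in J$ and $t\in[0,1]$,*
$$
\mathbb E\sum_{j\in B(k,t)\setminus G_k}\frac{M_j}{\min\{M(G_j),M(G_k)\}}\le160\,t^2 .
$$

**Remark 1.** The cell stage is the random ball carving of [15, 16]. On its own, it cuts a ball with probability linear in $t$, times a factor that depends on the growth of the space. The contraction stage borrows the covering argument behind the Hardy–Littlewood maximal inequality, and the greedy order in the last stage resembles that of [17]. The new point is (c), which is quadratic in $t$ and has no growth factor.

The next lemma shows that the deletions in (4) are cheap.

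**Lemma 3.** *Let $X\ge0$, let $L$ be any set of its rows, and construct $\gamma$ by (4). Put $\Delta=\Delta(X,V^0)$ and $\Lambda=14\Delta/D^2+4\sum_{i\in L}a_i^2$. Then $\beta_j\le4M_j$ for all $j\in J$, and*
$$
\sum_{i,j}\gamma_{ij}\|y_i-z_j\|^2\le\Delta,\qquad\sum_i(\sqrt{\alpha_i}-a_i)^2\le\Lambda,\qquad\sum_j(\sqrt{\beta_j}-s_j)^2\le\Lambda .
$$

The matrix $V^D$ is drawn without seeing the other clients' data. Nevertheless, it serves every client that is close to $V^0$ in the relaxed loss.

**Lemma 4.** *For every $X\ge0$ with at least $r$ rows, the matrix $U$ of Section 3.2 satisfies*
$$
\mathbb E\|X-UV^D\|_F^2\le10^6\Big(D^2\|V^0\|_F^2+\frac{\Delta(X,V^0)}{D^2}+\theta(X)\Big).
$$

Coarsening also controls the regularizer, although it never uses $\mu$. Put $\Phi(V)=\sum_j\min\{\|V_{j\cdot}\|^2,\ \mu\|V_{j\cdot}\|\}$.

**Lemma 5.** *For every $Z\ge0$ with $n$ columns and every outcome of the partition,*
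$$\Phi(V^D)\le20\mu\|Z\|_{2,1}+140\,\Delta(Z,V^0)/D^2.$$

Lemmas 2–5 are proved in Appendices A–D.

**Theorem 1.** *Algorithm 1 runs in time polynomial in the input size and $\log(1/\eta)$. Its output is feasible for (1) and satisfies*
$$
\mathbb E\,F(\{U_q\},V)\le C\big(\sqrt{F_0F_{\rm pair}}+\theta+\eta F_0\big),
$$
*where $C$ is an absolute constant.*

*Proof.* We may assume $F_0>0$. There are three steps.

**Step 1: Compare $V^0$ with all clients.** Applying Lemma 1 through the optimal shared matrix of a pair gives $\Delta(X_p,X_q)\le4F^\star_{\{p,q\}}$. Also $F^\star_{\{p\}}+F^\star_{\{q\}}\le2F^\star_{\{p,q\}}$, so $\mathbb EF^\star_{\{p\}}\le F_{\rm pair}$.

Let $Z_p$ be an optimal shared matrix for client $p$ alone. Lemma 1 and (3) yield

$$
\mathbb E\,\frac1m\sum_q\Delta(X_q,V^0)\le(8+2c_0)F_{\rm pair},\qquad\mathbb E\,\Delta(Z_p,V^0)\le(2+2c_0)F_{\rm pair}.
$$

Moreover, $\mathbb E\,\mu\|Z_p\|_{2,1}\le F_{\rm pair}$ and $\mathbb E\|V^0\|_F^2\le F_0$.

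**Step 2: Bound the objective at one scale.** Obtain $V'$ from $V^D$ by zeroing the rows of norm less than $\mu$. Since (5) is an exact minimization, the objective at scale $D$ is at most

$$
F(\{U_q\},V')\le\frac2m\sum_q\|X_q-U_qV^D\|_F^2+2\Phi(V^D).
$$

Apply Lemma 4, Lemma 5 with $Z=Z_p$, and Step 1. For an absolute constant $C'$, the expectation is at most

$$C'\big(D^2F_0+F_{\rm pair}/D^2+\theta\big).$$

**Step 3: Choose the scale.** Let $\varepsilon=F_{\rm pair}/F_0\le1$. The smallest listed scale with $D^2\ge\sqrt\varepsilon$ satisfies $D^2\le\max\{4\sqrt\varepsilon,\eta\}$. The server returns the best scale, so the stated bound follows.

In counting operations we treat square roots and random sampling as exact. Dense balls need only be tested at the radii $\rho(j,k)$. The proofs of Lemmas 3 and 4 apply to any feasible $K$, with $\Delta$ replaced by the value at $K$. Since $D^2>\eta/4$, it suffices to solve (2) to additive accuracy $\eta^2(\|X_q\|_F^2+\|V^0\|_F^2)$, which takes polynomial time. ∎

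Letting $\eta\to0$ answers our question.

**Theorem 2.** *Every instance of (1) satisfies $F_{\rm pair}\le F^\star\le C\big(\sqrt{F_0F_{\rm pair}}+\theta\big)$.*

## 4 Worst-Case Instances

In this section every $X_p$ has $r$ additional zero rows, so $\theta=0$.

A feasible $U$ partitions the rows of $X$ into clusters $S_1,\dots,S_r$, where the zero rows of $U$ are placed in $S_1$. On $S_j$, the matrix $UV$ has rank at most one and Frobenius norm $\|V_{j\cdot}\|$. Hence the loss on $S_j$ is at least

$$
\max\big\{(\|X_{S_j}\|_F-\|V_{j\cdot}\|)^2,\ \sigma_2(X_{S_j})^2\big\}. \tag{6}
$$

Conversely, suppose $V_{j\cdot}=\|X_{S_j}\|_F\,z\neq0$ with $\|z\|=1$. Weights proportional to the row norms then give loss $\sum_{i\in S_j}a_i^2\|y_i-z\|^2$. Zero rows of $V$ are matched with zero rows of $X$ at no cost.

### 4.1 Sharpness of the Square Root

**Theorem 3.** *(a) For every $m\ge2$ and $0\le\mu\le m^{-2}$, there is an instance with*
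$$
F^\star/F_0\ge\frac1{50m}\qquad\text{and}\qquad F_S^\star/F_0\le\frac{|S|}{m^2}\quad\text{for every nonempty }S.
$$

*(b) For every fixed $m\ge3$, there are $c_m>0$ and instances with $n=2$ and $\mu=0$ for which $\varepsilon=F_{\rm pair}/F_0\to0$ and*
$$F^\star/F_0\ge c_m\,\varepsilon^{m/(2m-2)}.$$

Part (a) shows that Theorem 2 is tight up to its constant. Part (b) shows that no exponent above $1/2$ works for all $m$, even if the constant may depend on $m$.

*Proof.* (a) Take $n=r=2m$ and divide the coordinates into $m$ blocks of two. In block $l$, choose nonnegative unit vectors $z_l^\pm$ with inner product $1-1/m$. Client $p$ has the row $\sqrt2z_p^+$, and the two rows $z_l^\pm$ for each $l\ne p$. Thus $F_0=2m$.

Given $S$, let $V$ have the rows $\sqrt2z_l^+$ and $0$ for $l\in S$, and the rows $z_l^\pm$ for $l\notin S$. Each client in $S$ loses $\|z_l^+-z_l^-\|^2=2/m$ in each of $|S|-1$ blocks. The regularizer is at most $2/m$. Hence $F_S^\star\le2|S|/m$.

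Now take any feasible point and restrict all $X_p$ and $V$ to block $l$. Let $s$ be the largest row norm of the restricted $V$.

- If $s\le6/5$, client $l$ loses at least $(\sqrt2-6/5)^2\ge1/25$.
- If $s>6/5$, consider the corresponding cluster at any other client. By (6), it loses at least $1/25$ if it contains at most one of $z_l^\pm$, and at least $1/m$ if it contains both.

In both cases block $l$ contributes at least $1/25$ to the sum of the client losses. Summing over the blocks and dividing by $m$ gives $F^\star\ge1/25$.

(b) For large $k$, choose distinct primes $b_1,\dots,b_m\in[k,2k]$. Put $P=\prod_pb_p$ and $r=P^2$. Client $p$ has the rows

$$\sqrt{b_p}\,(\cos\phi_i,\sin\phi_i),\qquad \phi_i=ib_p/P^2,\quad 1\le i\le P^2/b_p .$$

Thus $F_0=P^2$.

For a pair $p,q$, cut $(0,1]$ into half-open intervals of length $b_pb_q/P^2$. Each interval carries mass $b_pb_q$ at both clients. Using the intervals as clusters gives $F^\star_{\{p,q\}}/F_0\le(b_pb_q/P^2)^2$. Hence $\varepsilon\le16k^{4-4m}$.

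Take any feasible point for all clients. Let $A_{pj}\in b_p\mathbb Z$ be the mass of cluster $j$ at client $p$, and put $A_j=\max_pA_{pj}$. We claim that the clients together lose at least $A_j/(24P^2)$ on cluster $j$.

If $0<A_j<P$, the integers $A_{pj}$ are not all equal, because a common value would be a multiple of $P$. By (6), the loss is at least

$$\tfrac12\big(\sqrt{A_j}-\sqrt{A_j-1}\big)^2\ge\frac1{8A_j}\ge\frac{A_j}{8P^2}.$$

If $A_j\ge P$, a client $p$ attaining the maximum has $h=A_j/b_p\ge2$ nonzero rows in the cluster. Their $2\times2$ Gram matrix has trace $A_j$ and determinant

$$
b_p^2\sum_{i<i'}\sin^2(\phi_i-\phi_{i'})\ge\frac{b_p^4\sin^2 1}{P^4}\cdot\frac{h^2(h^2-1)}{12}\ge\frac{A_j^4}{24P^4}.
$$

Therefore $\sigma_2^2\ge A_j^3/(24P^4)\ge A_j/(24P^2)$, which proves the claim.

Since $\sum_jA_j\ge P^2$, we get $F^\star\ge1/(24m)$. Thus $F^\star/F_0\ge(2k)^{-2m}/(24m)$, while $\varepsilon^{m/(2m-2)}\le16k^{-2m}$. ∎

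### 4.2 Computational Hardness

Since $F_{\rm pair}\le F^\star$, Algorithm 1 finds relative error $O(\sqrt\varepsilon+\eta)$ whenever $\theta=0$ and relative error $\varepsilon$ is possible. The exponent is optimal for this task too.

**Theorem 4.** *Fix $C_1>0$ and $\omega>1/2$. Given a rational $\varepsilon$ and a rational instance with $\theta=0$ and $\mu>0$, it is NP-hard to distinguish $F^\star\le\varepsilon F_0$ from $F^\star>C_1\varepsilon^\omega F_0$. If $\omega>2/3$, this holds already for $m=2$.*

*Proof.* We reduce from 3-Partition [18]. Given positive integers $w_1,\dots,w_{3N}$ with sum $Nw$, where $w$ is polynomially bounded in $N$, it is NP-hard to decide whether they split into $N$ sets of sum $w$.

For integers $m\ge2$ and $Q\ge3w$, put

$$
r=N,\quad n=N+1,\quad\delta^2=\frac1{mQ^2},\quad\mu=\frac1{m^2Q^3},\quad\varepsilon=\frac{4w}{m^2Q^3}.
$$

Let $e_0,\dots,e_N$ be the standard basis and $z_j=\sqrt{1-\delta^2}\,e_0+\delta e_j$ for $1\le j\le N$. Clients $2,\dots,m$ have the rows $\sqrt Qz_j$. Client 1 has the rows $\sqrt{Q-w}\,z_j$ and $\sqrt{w_i}\,e_0$. Thus $F_0=NQ$.

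If the split exists, let $V$ have the rows $\sqrt Qz_j$. Only client 1 incurs a loss, and $\|e_0-z_j\|^2\le2\delta^2$. Hence

$$F^\star\le2\delta^2Nw/m+\mu N\sqrt Q\le\tfrac34\varepsilon F_0.$$

If no split exists, we claim that $F^\star\ge\tau:=1/(16mQ)$. Otherwise, at a minimizer, client 1 loses less than $m\tau$ and some other client loses less than $2\tau<Q\delta^2$. Two nonzero rows of that other client have $\sigma_2^2=Q\delta^2$. By (6), each of its clusters therefore contains exactly one nonzero row, and

$$\big|\,\|V_{j\cdot}\|-\sqrt Q\,\big|<\sqrt{2\tau}\qquad\text{for all }j.$$

The cluster masses $A_j$ of client 1 are integers with sum $NQ$. If all were equal to $Q$, each cluster would contain exactly one row of mass $Q-w$, since $2(Q-w)>Q$. That would give a split. Hence some $A_j\le Q-1$, and (6) gives the contradiction

$$
\frac1{2\sqrt Q}\le\sqrt Q-\sqrt{A_j}<\sqrt{2\tau}+\sqrt{m\tau}\le\frac1{2\sqrt Q}.
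$$

Both $\sqrt{F^\star}$ and $\sqrt{F_0}$ are 1-Lipschitz in the data for the norm $(\frac1m\sum_p\|X_p\|_F^2)^{1/2}$. We may therefore round the entries down to polynomially many bits. The two cases then give

$$F^\star\le\varepsilon F_0\qquad\text{and}\qquad F^\star\ge F_0/(32mNQ^2),$$

respectively.

It remains to ensure $1/(32mNQ^2)>C_1\varepsilon^\omega$. For $\omega>1/2$, take $Q=3w$ and $m^{2\omega-1}>288C_1Nw^2$. For $\omega>2/3$, take $m=2$ and $Q^{3\omega-2}>64C_1Nw^\omega$. Both choices have polynomial size. ∎

**Remark 2.** These results also determine how the regularizer affects approximability. Suppose $\theta=0$, $\mu>0$ and $F_0=1$; the real-data experiments of [1] use this normalization. Every feasible point has $F\ge(1-\|V\|_F)^2+\mu\|V\|_F$, so $F^\star\ge\min\{1/4,\mu/2\}$. With $\eta=\min\{1/2,\mu\}$, Algorithm 1 therefore has approximation ratio $O(1+\mu^{-1/2})$.

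Conversely, rescale the instances above with $Q=3w$ to have $F_0=1$. They have $1/\mu=m^2\,\mathrm{poly}(N)$ and gap $m/\mathrm{poly}(N)$, and $m$ may be any power of $N$. Hence a ratio $O(1+\mu^{-\xi})$ is NP-hard for every $\xi<1/2$.

## 5 Conclusion

In federated sparse ONMF, pairwise compatibility implies global compatibility with the loss of exactly a square root. The same square root marks the limit of polynomial-time algorithms. The loss comes from the indivisibility of rows, and one random coarsening of one client's factor is enough to attain the bound.

Several questions remain. Firstly, our constants are large and we make no claim about empirical performance. Secondly, for a fixed $m\ge3$ we have not determined the best exponent in Theorem 2. Finally, for two clients we only know that the best polynomial-time exponent lies between $1/2$ and $2/3$, assuming NP is not contained in BPP.

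## Appendix A The proof of Lemma 2

**Step 1: Contraction preserves large distances.** Clearly $\rho'\le\rho$. We show that

$$
\rho\le2\rho'+1/4. \tag{7}
$$

Every dense ball has radius at most $1/32$. Consider a path $j_0,\dots,j_u$, and put $f=\rho(j_0,\cdot)$. Suppose $j_u$ is the first vertex of the path with $f>1/4$.

For each contracted edge on the path, choose a dense ball $B(k,t)$ that is centered at one endpoint and contains the other. Then $f(k)\le9/32$, so

$$B(k,t)\subseteq H:=B(j_0,5/16)\subseteq B(k,1).$$

It follows that $M(B(k,t))\ge32\,t\,M(H)$.

Associate with this ball the interval $[f(k)-t,f(k)+t]$, which contains its image under $f$. A minimal subfamily of these intervals with the same union covers no point more than twice. Each point of $H$ therefore lies in at most two of the corresponding balls. Summing their masses gives $32M(H)\sum t\le2M(H)$. Thus the union has length at most $\sum2t\le1/8$.

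The segments between consecutive values of $f$ along the path cover $[0,f(j_u)]$. Those from contracted edges lie in the union above, and each other segment is no longer than its edge. The path therefore has length at least $f(j_u)-1/8\ge f(j_u)/2$.

An arbitrary path splits into pieces of this kind and a last piece whose endpoints are within distance $1/4$. This proves (7).

**Step 2: Separation by cells.** A cell has $\rho'$-diameter at most $4$, hence $\rho$-diameter at most $9$.

Let $j\in B(k,t)$ with $t\le1$. A single draw captures $k$ with probability at least $M(B(k,1))/(2M(J))$. Suppose a draw captures exactly one of $j,k$. Then (7) forces $c\in B(j,6)\cap B(k,6)$. Also $R$ lies between $\rho'(c,j)$ and $\rho'(c,k)$, which for given $c$ has probability at most $t/2$. Conditioning on the first draw that captures either point gives

$$
\Pr[j,k\text{ lie in different cells}]\le t\,\frac{M(B(j,6)\cap B(k,6))}{M(B(k,1))}. \tag{8}
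$$

If $B(k,t)$ is dense, then $\rho'(j,k)=0$ and this probability is zero.

**Step 3: Proof of (b).** If $j\in Q'$, then $B(j,6)\subseteq N(Q')$, because $9+6+9=24$. A group founded when $Q$ is selected has mass at least $M(N(Q))/5$. Every cell $Q'$ that ever belongs to this group was ungrouped when $Q$ was selected. Hence $M(N(Q'))\le M(N(Q))$, which proves (b).

**Step 4: Proof of (a).** Put $e_j=\rho(j,c(G_j))$. When $A$ becomes a new group, $e_i\le57$ for all $i\in A$.

In the other case, $M(N(Q))>5M(A)$, and the ungrouped part of $N(Q)$ lies in $A$. The grouped part of $N(Q)$ therefore has mass more than $4M(A)$. The chosen point $j^*$ satisfies

$$4M(A)\,e_{j^*}^2\le\sum_{j\in N(Q)}M_je_j^2 .$$

For $i\in A$, we have $e_i\le57+33+e_{j^*}$. In both cases, therefore,

$$
\sum_{i\in A}M_ie_i^2\le2\cdot90^2M(A)+\frac12\sum_{j\in N(Q)}M_je_j^2 .
$$

The sets $A$ partition $J$. The points $o_Q$ of the selected cells are more than $48$ apart, so their sets $N(Q)$ are disjoint. Summing over the selected cells and rearranging proves (a).

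**Step 5: Proof of (c).** Groups are unions of cells, so the sum in (c) vanishes if $B(k,t)$ is dense. By (b),

$$\min\{M(G_j),M(G_k)\}\ge M(B(j,6)\cap B(k,6))/5.$$

Together with (8), this bounds the expectation by $5tM(B(k,t))/M(B(k,1))$. If the ball is not dense, this is at most $160t^2$. ∎

## Appendix B The proof of Lemma 3

Let $a$ and $s$ be the vectors of row norms of $X$ and $V^0$. Put

$$
T=\sum_{i,j}\gamma^0_{ij}\|y_i-z_j\|^2=2a^\top Ks-2\langle X,KV^0\rangle,\qquad H=\|a\|^2+\|s\|^2-2a^\top Ks .
$$

Then $\Delta=T+H$. Since $\|K\|_2\le1$, both $\|a-Ks\|^2$ and $\|s-K^\top a\|^2$ are at most $H$. In particular $T\le\Delta$, which gives the first displayed bound of the lemma. The bound $\beta_j\le4M_j$ follows from (4).

The row and column sums of $\gamma^0$ are $\alpha_i^0=a_i(Ks)_i$ and $\beta_j^0=s_j(K^\top a)_j$. Using $|\sqrt{uv}-u|\le|v-u|$ for $u,v\ge0$, we obtain

$$
\sum_i\Big(\sqrt{\alpha_i^0}-a_i\Big)^2\le H,\qquad\sum_j\Big(\sqrt{\beta_j^0}-s_j\Big)^2\le H .
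$$

The three rules in (4) delete the following amounts.

- The first deletes at most $4T/D^2$.
- The second deletes at most $4H$, because $\beta_j^0>4s_j^2$ implies $\beta_j^0\le4(\sqrt{\beta_j^0}-s_j)^2$.
- The third deletes at most $2\sum_{i\in L}a_i^2+2H$.

Let $\kappa$ be the total deleted mass. Since $(\sqrt u-\sqrt v)^2\le|u-v|$, each of the last two sums in the lemma is at most

$$2H+2\kappa\le8T/D^2+14H+4\sum_{i\in L}a_i^2\le\Lambda. \qquad ∎$$

## Appendix C The proof of Lemma 4

Put $\Delta=\Delta(X,V^0)$ and $\Lambda=14\Delta/D^2+4\theta(X)$. Let $\widetilde X$ have rows $\sqrt{\alpha_i}\,y_i$. Let $\widehat X$ have rows $\sqrt{\alpha_i}\,z_{c(G)}$, where $G$ is the group joined by row $i$, and zero rows where $\alpha_i=0$. Lemmas 3 and 2(a) give

$$
\|X-\widetilde X\|_F^2\le\Lambda,\qquad\mathbb E\|\widetilde X-\widehat X\|_F^2=\mathbb E\sum_{i,j}\gamma_{ij}\|y_i-z_{c(G_j)}\|^2\le2\Delta+8\cdot180^2D^2\|V^0\|_F^2 .
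$$

By the definition of $U$, including the columns filled from $L$,

$$
\|\widehat X-UV^D\|_F^2=\sum_G\big(\sqrt{Y_G}-\sqrt{M(G)}\big)^2\le\sum_G\frac{(Y_G-M(G))^2}{M(G)} .
$$

Condition on the partition. Then $Y_G$ has mean $\beta(G)$ and variance $\sum_i\sum_{j\in G,\,k\notin G}\gamma_{ij}\gamma_{ik}$.

Since $\beta(G)\le4M(G)$, the squared biases contribute at most

$$
9\sum_G\big(\sqrt{\beta(G)}-\sqrt{M(G)}\big)^2\le9\sum_j(\sqrt{\beta_j}-s_j)^2\le9\Lambda .
$$

For the variances, charge each pair $j,k$ to the index that is farther from $y_i$. If that index is $k$, then $j\in B(k,t_{ik})$ with $t_{ik}=2\|y_i-z_k\|/D$. By (4), $t_{ik}\le1$ whenever $\gamma_{ik}>0$. Since $\gamma_{ij}\le4M_j$, the variances contribute at most

$$
8\sum_{i,k}\gamma_{ik}\sum_{j\in B(k,t_{ik})\setminus G_k}\frac{M_j}{\min\{M(G_j),M(G_k)\}} .
$$

The matrix $\gamma$ does not depend on the partition. By Lemmas 2(c) and 3, the expectation of this expression is at most $1280\sum_{i,k}\gamma_{ik}t_{ik}^2\le5120\,\Delta/D^2$.

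Combining the three differences gives

$$
\mathbb E\|X-UV^D\|_F^2\le3\big(10\Lambda+2\Delta+5120\,\Delta/D^2+8\cdot180^2D^2\|V^0\|_F^2\big),
$$

which implies the lemma. ∎

## Appendix D The proof of Lemma 5

Apply Lemma 3 with $X=Z$ and $L=\emptyset$, so that $\Lambda=14\Delta(Z,V^0)/D^2$. Put $\varphi_j=\min\{1,\mu/\sqrt{M(G_j)}\}$. Since $M_j\le2\beta_j+2(\sqrt{\beta_j}-s_j)^2$,

$$
\Phi(V^D)=\sum_jM_j\varphi_j\le2\sum_{i,j}\gamma_{ij}\varphi_j+2\Lambda .
$$

If $\gamma_{ij}>0$, then every $k$ with $\gamma_{ik}>0$ lies in $B(j,1)$, by (4). Lemmas 3 and 2(b) give $\alpha_i\le4M(B(j,1))\le20M(G_j)$. Therefore

$$
\sum_j\gamma_{ij}\varphi_j\le\min\{\alpha_i,\ 5\mu\sqrt{\alpha_i}\}\le10\mu a_i+4(\sqrt{\alpha_i}-a_i)^2 .
$$

The last inequality follows by treating $\sqrt{\alpha_i}\le2a_i$ and $\sqrt{\alpha_i}>2a_i$ separately. Summing over $i$ gives $\Phi(V^D)\le20\mu\|Z\|_{2,1}+10\Lambda$. ∎
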